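# Active Treatment Effect Estimation When Labels Expire: Counterfactual Covering Without a Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning for treatment effects usually assumes a static pool, in which any outcome can be bought at any time. A biopsy or a scan, however, must be ordered while the patient is available. We study a stream of $n$ units with observed covariates and treatments, a budget of $B$ outcomes, and a deadline: an outcome expires after $w$ further arrivals.

We determine the minimax error, up to logarithmic factors, for all $B,w\le n$ and all Gaussian noise levels $\sigma\le1$. This result assumes i.i.d. arrivals in dimension $d\ge2$, unknown densities bounded above and below, a $\beta$-Hölder baseline with $\beta\le1$, and an effect that is at least as smooth. If $\sigma\ge n^{-\beta/d}$, immediate decisions attain the pool rate, because the earlier member of a matched pair need not be labeled. If the noise is polynomially smaller and the effect is strictly smoother, the deadline has a polynomial cost at some budgets. When all controls arrive before all treated units, we determine the rate up to $n^{o(1)}$, and the cost can be polynomial even at constant noise.

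We also give a reduction that needs no smoothness or overlap. Any label-free pool method with an estimator linear in the outcomes converts into immediate decisions on an i.i.d. stream twice as long. The budget is kept in expectation, and the mean squared error grows by a factor of at most $2+\|f\|_\infty^2/\sigma^2$, where $f$ is the outcome regression.

## 1. Introduction

Heterogeneous treatment effects are often learned from records in which covariates and treatments are cheap and outcomes are expensive. Wen et al. (2025b) give tumor imaging and biopsy as examples. They bound the estimation error by factual and counterfactual covering radii, and their algorithm FCCM selects $B$ units from a pool without looking at outcomes.

For these examples the pool is a strong assumption. A biopsy that was not taken during follow-up cannot be bought a year later, when a well-matched patient from the other arm appears. We therefore study

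$$\min_{\text{rule}}\ \max_{\text{model}}\ \mathbb E\,\epsilon_{\rm PEHE}\quad\text{s.t.}\quad |S|\le B,\ \text{ unit } i \text{ is labeled before unit } i+w+1 \text{ arrives, or never.}\tag{1}$$

Here $S$ is the labeled set and $\epsilon_{\rm PEHE}$ is the squared error of the estimated effect. The case $w=n$ is the pool, and $w=0$ requires immediate decisions.

Two lines of work bear on (1). The first designs acquisition rules for treatment effects in a pool (Qin et al., 2021; Jesson et al., 2021; Wen et al., 2025a,b). When every outcome is available, Gao & Han (2020) show that the minimax rate depends on the unusually close pairs among roughly $n^2$ treated–control pairs. The second line converts pool algorithms into stream algorithms, but exact emulation can require an exponentially longer stream (Sabato & Hess, 2016). Neither line gives the statistical cost of a deadline.

There is a natural guess. A matched pair needs two labels, and the first must be ordered before the partner is known. Hence only about $nB$ of the $n^2$ pairs should be usable. We show that this guess is right when controls precede treated units, and can be wrong by a polynomial factor when arrivals are i.i.d.

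**Contribution.** 1) For i.i.d. arrivals under the Hölder and density assumptions of Section 2, we solve (1) up to logarithmic factors, jointly in $n,B,w,\sigma$ (Theorem 3.1). The lower bound covers rules that adapt to outcomes, and label-free rules attain it. 2) Under the same smoothness assumptions, we solve (1) up to $n^{o(1)}$ when controls arrive first (Theorem 3.3). 3) For arbitrary i.i.d. arrivals, bounded regressions and positive noise, we convert every label-free pool method with a linear estimator into a stream method (Theorem 4.2). For classes described by quadratic constraints, the resulting rule competes with the best adaptive rule on a fixed pool (Theorem 4.4).

## 2. Preliminaries

**Treatment effect estimation.** Unit $i$ has a record $Z_i=(X_i,T_i)$ with $T_i\in\{0,1\}$. Its outcome is

$$Y_i=f(Z_i)+\sigma\xi_i,\qquad f(x,t)=\mu(x)+t\,\tau(x).$$

The $\xi_i$ are independent standard normal variables, independent of the records. Under consistency and strong ignorability, $\tau$ is the conditional average treatment effect. We call $\mu$ the baseline.

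**Definition 2.1.** For a target distribution $\nu$, let $\epsilon_{\rm PEHE}(\hat\tau)=\|\hat\tau-\tau\|^2$, with the norm of $L^2(\nu)$. The *error* of a procedure is $(\mathbb E\,\epsilon_{\rm PEHE})^{1/2}$.

**Active learning with a deadline.**

**Definition 2.2.** A *rule with budget $B$ and deadline $w$* sees the records in order. After seeing $Z_k$, it may request outcomes of units $i\in[k-w,k]$, one at a time, with at most $B$ requests in total. Requests may be randomized and may depend on everything seen so far. The final estimate may use all records and all requested outcomes. A rule is *label-free* if its requests ignore outcomes.

**Assumption 2.3 (Smoothness).** Covariates lie in $[0,1]^d$ with $d\ge2$, and $\nu$ is uniform. The functions $\mu$ and $\tau$ lie in the unit Hölder balls of orders $\beta$ and $\gamma$, where $0<\beta\le\min(1,\gamma)$.

The unit ball of order $\gamma$ bounds all derivatives up to order $\lceil\gamma\rceil-1$ by one. It also requires the top derivatives to be $(\gamma-\lceil\gamma\rceil+1)$-Hölder with constant one. Distances between covariates are in the sup norm.

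Fix $A>1$ and let $n$ be even. We consider two arrival models, with unknown densities that need not be smooth.

**Assumption 2.4 (I.i.d. arrivals).** The records are i.i.d. with a joint density satisfying $A^{-1}\le2p(x,t)\le A$.

**Assumption 2.5 (Rollout).** The first $n/2$ units are controls and the rest are treated. Covariates are independent, with densities $p_0$ and $p_1$ in the two groups, both taking values in $[A^{-1},A]$.

Write $\mathcal R_{\rm iid}(n,B,w)$ and $\mathcal R_{\rm roll}(n,B,w)$ for the minimax errors, with the worst case taken over densities, $\mu$ and $\tau$. Rules know $n,\sigma,d,\beta,\gamma,A$. Outside Section 4.2, constants $c,C$ and the meaning of "large $n$" depend only on $d,\beta,\gamma,A$.

**Related work.** Appendix B discusses earlier results and the origins of our techniques.

## 3. Bounds: The Price of a Deadline

Put $a=d/\gamma$, $b=d/\beta$ and $e_n=n^{-\beta/d}$. Define

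$$\phi_u(Q,s)=Q^{-1/u}+\Big(\frac{s^2}{Q}\Big)^{1/(u+2)},\qquad \Psi(B,Q,s)=\phi_a(B,s)+\phi_{a+b}(Q,s).$$

The quantity $\Psi(B,Q,s)$ is the error obtainable from $B$ labels, $Q$ candidate treated–control pairs, and noise level $s$. Its first term reflects the shortage of labels, and its second reflects the shortage of close counterfactuals.

The quantity $e_n$ is the typical distance to a nearest neighbor in the same arm, converted to the outcome scale. It plays the role of a factual covering radius for the whole cohort.

**Theorem 3.1.** *Under Assumptions 2.3 and 2.4, let $n$ be large, $1\le B\le n$, $0\le w\le n$ and $0\le\sigma\le1$. Set*

$$\varepsilon_{\rm iid}=\min\big\{\Psi(B,\ n(B+w),\ \sigma),\ \ \Psi(B,\ n^2,\ \sigma+e_n)\big\}.\tag{2}$$

*Then*

$$(\log n)^{-C}\varepsilon_{\rm iid}\le\mathcal R_{\rm iid}(n,B,w)\le(\log n)^{C}\varepsilon_{\rm iid}.$$

*A label-free rule attains the upper bound.*

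The proof is in Appendices A.1 and A.2. At $w=n$, the rate is $\Psi(B,n^2,\sigma)$ up to constants. Taking also $B=n$ and $\gamma\le1$ recovers the rate of Gao & Han (2020) for a bounded density ratio.

The new content is the dependence on the deadline. A rule must give up pairs, replacing $n^2$ by $n(B+w)$, or accept extra noise, replacing $\sigma$ by $\sigma+e_n$. No mixture or adaptive strategy improves on the cheaper option by more than logarithmic factors.

**Corollary 3.2.** *Assume the conditions of Theorem 3.1.*

*(i) If $\sigma\ge e_n$, then $\mathcal R_{\rm iid}(n,B,0)\le(\log n)^C\,\mathcal R_{\rm iid}(n,B,n)$ for every $B$.*

*(ii) Suppose $\beta<\gamma$ and $\sigma\le n^{-t}e_n$ for a fixed $t>0$. There is $t'>0$ such that, for all sufficiently large $n$, some budget $B$ satisfies $\mathcal R_{\rm iid}(n,B,0)\ge n^{t'}\mathcal R_{\rm iid}(n,B,n)$.*

The proof is in Appendix A.3. The second option in (2) relies on the order of arrivals, as the next result shows.

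**Theorem 3.3.** *Under Assumptions 2.3 and 2.5, with the same ranges of $n,B,w,\sigma$, set $\varepsilon_{\rm roll}=\Psi(B,\ nB+w^2,\ \sigma)$. Then*

$$e^{-C\sqrt{\log n}}\,\varepsilon_{\rm roll}\le\mathcal R_{\rm roll}(n,B,w)\le(\log n)^C\varepsilon_{\rm roll}.$$

*A label-free rule attains the upper bound.*

The proof is also in Appendices A.1 and A.2.

For example, take $d=8$, $\beta=1$ and $\gamma=4$. The table gives the number of labels needed to reach the error of a fully labeled cohort, ignoring $n^{o(1)}$ factors.

| Noise | Fully labeled error | Pool | I.i.d., $w=0$ | Rollout, $w=0$ |
|---|---|---|---|---|
| $\sigma=1$ | $n^{-1/6}$ | $n^{2/3}$ | $n^{2/3}$ | $n$ |
| $\sigma=0$ | $n^{-1/5}$ | $n^{2/5}$ | $n$ | $n$ |

In the noiseless i.i.d. case with $w=0$, (2) is of order $n^{-3/16}$ throughout $n^{1/2}\le B\le n^{7/8}$. Over this whole range, additional labels improve the minimax error by at most logarithmic factors.

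## 4. Methodologies

We first give the rules that attain the bounds of Section 3. We then extend the main idea to general outcome models.

### 4.1 Labeling Pairs and Labeling Later Twins

Fix a target error $\varepsilon\le1$ and a working noise level $s$. We use three nested dyadic grids:

- *Cubes* have side $h\in(\varepsilon^{1/\gamma}/2,\ \varepsilon^{1/\gamma}]$.
- *Boxes* have side $h/q$, where $q$ is a large constant power of two.
- *Cells* have side $\delta$, the largest power of two not exceeding $\min(\varepsilon^{1/\beta},n^{-1/d},h/q)$.

Each rule collects $m=\lceil1+s^2/\varepsilon^2\rceil$ noisy measurements of $\tau$ per box, each placed at the center of a cell. In each cube it fits a polynomial of degree $\lceil\gamma\rceil-1$ by least squares and clips the result to $[-1,1]$. If some box receives fewer than $m$ measurements, it returns zero.

**Pair labeling.** A measurement is the outcome difference between a treated unit and a control in the same cell. Controls come from a first group of arrivals, and treated units from a second group. For each pair of groups we take at most one measurement per cell, until the box is full. There are three choices of groups.

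1. In either model, label the first $\lfloor B/4\rfloor$ arrivals outright, and use the last $n/2$ as the second group.
2. For i.i.d. arrivals with $w>B$, cut the stream into blocks of length $2\lfloor w/2\rfloor$ and pair the two halves of each block. Request labels at the end of the block.
3. For a rollout with $w^2>nB$, pair the last $\lfloor w/2\rfloor$ controls with the first $\lfloor w/2\rfloor$ treated units.

We use choice 1 when neither of the others applies.

**Later-twin labeling.** Suppose the first two arrivals in a cell have opposite treatments. We call them twins. Under i.i.d. arrivals, either twin is equally likely to come second, whatever the propensity score. This is the coin-flipping argument of von Neumann (1951). It gives an unbiased measurement of the twins' contrast without the earlier twin's outcome.

> **Algorithm 1: Later-twin labeling ($w=0$)**
>
> 1. Among the first $n/2$ arrivals, label each later twin until its box has $m$ of them.
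> 2. Form a dyadic reference grid of side comparable to $(\log^2n/n)^{1/d}$.
> 3. Among the last $n/2$ arrivals, label the first control and the first treated unit in each reference region that contains a labeled twin. Let $\bar Y$ be their average outcome.
> 4. For a labeled twin with treatment $T$ and outcome $Y$, record $D=2(2T-1)(Y-\bar Y)$.

The reference labels reduce the variance of $D$. They lie at roughly the factual covering distance, which explains the extra noise $e_n$ in (2).

**Theorem 4.1.** *Let Assumption 2.3 hold, with parameters in the ranges of Theorem 3.1. For suitable $\varepsilon$ and $s$, each procedure below (or the zero estimator) respects the budget and deadline and has error at most $(\log n)^C$ times the stated quantity:*

- *pair labeling under Assumption 2.4: $\Psi(B,n(B+w),\sigma)$;*
- *pair labeling under Assumption 2.5: $\Psi(B,nB+w^2,\sigma)$;*
- *Algorithm 1 under Assumption 2.4: $\Psi(B,n^2,\sigma+e_n)$.*

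The proof is in Appendix A.1.

### 4.2 From a Pool Method to a Stream Method

We now drop Assumptions 2.3–2.5. Records are i.i.d. from any distribution, $\sigma>0$, and $|f|\le F$. In this subsection the stream has length $2n$, and its budget holds in expectation.

A *weighting scheme* maps each pool $z=(z_1,\dots,z_n)$ to probabilities $p_i(z)$ with $\sum_ip_i\le B$, and to weights $W_i(z)\in L^2(\nu)$. We require $W_i=0$ when $p_i=0$, and set $0/0=0$.

> **Algorithm 2: Virtual pools ($w=0$)**
>
> Start with $\hat\tau=0$ and record the first $n$ arrivals without labeling them. For $k=n+1,\dots,2n$:
>
> 1. Draw $n-1$ earlier records uniformly without replacement, in random order. Insert $Z_k$ at a uniform position $i$, giving a pool $z$.
> 2. With probability $p_i(z)$, request $Y_k$ and add $W_i(z)Y_k/p_i(z)$ to $\hat\tau$.

**Theorem 4.2.** *Consider a method that selects at most $B$ units $S$ from an i.i.d. pool of size $n$ and returns $\sum_{i\in S}u_iY_i$. Suppose $S$ and the weights $u_i\in L^2(\nu)$ depend only on the records and independent randomness. Run Algorithm 2 with*

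$$p_i=\mathbb P(i\in S\mid z),\qquad W_i=\mathbb E[u_i\mathbf 1_{i\in S}\mid z].$$

*For every record distribution and every $|f|\le F$, its mean squared error is at most $2+F^2/\sigma^2$ times that of the pool method. Its label count has mean at most $B$ and exceeds $2B$ with probability at most $(e/4)^B$.*

The proof is in Appendix A.4. The theorem covers, for example, FCCM followed by matching or by kernel ridge regression, with tuning parameters fixed in advance.

We can also compare with nonlinear, adaptive pool methods. For a class $\mathcal F$, let $\mathcal R_{\rm pool}(z,B)$ be the minimax error over $\mathcal F$ on the fixed pool $z$, among all adaptive rules with budget $B$. In this benchmark the worst-case regression may depend on $z$.

**Assumption 4.3 (Quadratic constraints).** The distribution $\nu$ has finite support. For each pool $z$, the set $\{(f(z_1),\dots,f(z_n),\tau):f\in\mathcal F\}$ lies between $\mathcal K_z$ and $\kappa\mathcal K_z$, where $\kappa\ge1$. Here $\mathcal K_z$ is a linear image of a bounded finite-dimensional set $\{g:\|M_lg\|_2\le1,\ l\le L\}$, described measurably in $z$.

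Bounded Lipschitz classes for $\mu$ and $\tau$, under any two metrics, satisfy this with $\kappa=1$. For them, $L$ is quadratic in the number of pool and target points. A pair of reproducing kernel balls satisfies it with $\kappa=1$ and $L=2$.

**Theorem 4.4.** *Let Assumption 4.3 hold, with $|f|\le F$ on $\mathcal F$. There is a weighting scheme, independent of the record distribution, for which Algorithm 2 has the label guarantees of Theorem 4.2 and*

$$\mathbb E\|\hat\tau-\tau\|^2\le C\kappa^2\Big(2+\frac{F^2}{\sigma^2}\Big)\log(2L)\ \mathbb E\,\mathcal R_{\rm pool}(Z_{1:n},B)^2$$

*for every record distribution and every $f\in\mathcal F$. The constant $C$ is absolute.*

The proof is in Appendix A.5.

## 5. Conclusion

In the Hölder model with i.i.d. arrivals, a deadline either removes candidate pairs or adds the factual covering radius to the noise. Once the noise exceeds that radius, immediate decisions attain the pool rate up to logarithmic factors. In a rollout only the first option remains. Under i.i.d. arrivals, the records of unlabeled patients therefore remain useful as matches after their outcomes have expired.

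## Limitation

The rates of Section 3 require $\beta\le1$, $d\ge2$, bounded densities, known smoothness and noise level, and regressions that do not change over time. They are sharp up to the stated factors, not up to constants. Section 4.2 allows more general models, but its guarantee weakens as $\sigma/F$ decreases and its budget holds in expectation. The algorithms store past records. We report no experiments.

## References

Aronow, P. M. and Lopatto, P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

Castro, R., Willett, R., and Nowak, R. Faster rates in regression via active learning. *NeurIPS*, 2005.

Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. *APPROX/RANDOM*, 2016.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

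Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

Gao, J. et al. Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021, 2026.

Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

Horvitz, D. G. and Thompson, D. J. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

Hou, Y. and Li, Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

Jesson, A., Tigas, P., van Amersfoort, J., Kirsch, A., Shalit, U., and Gal, Y. Causal-BALD: Deep Bayesian active learning of outcomes to infer treatment-effects from observational data. *NeurIPS*, 2021.

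Juditsky, A. and Nemirovski, A. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46, 2018.

Kapelner, A. and Krieger, A. Matching on-the-fly: sequential allocation with higher power and efficiency. *Biometrics*, 70, 2014.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 2024.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Liu, S. and Neykov, M. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

Qin, T., Wang, T.-Z., and Zhou, Z.-H. Budgeted heterogeneous treatment effect estimation. *ICML*, 2021.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

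Sabato, S. and Hess, T. Interactive algorithms: from pool to stream. *COLT*, 2016.

von Neumann, J. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Wen, H., Chen, T., Ye, G., Chai, L. K., Sadiq, S., and Yin, H. Progressive generalization risk reduction for data-efficient causal effect estimation. *KDD*, 2025a.

Wen, H., Chen, T., Gong, M., Chai, L. K., Sadiq, S., and Yin, H. Enhancing treatment effect estimation via active learning: a counterfactual covering perspective. *ICML*, 2025b. arXiv:2505.05242.

Zrnic, T. and Candès, E. J. Active statistical inference. *ICML*, 2024.

## A. Theory

Write $N(\varepsilon,s)=\varepsilon^{-a}(1+s^2/\varepsilon^2)$. For $t\ge1$, the definition of $\phi_u$ gives

$$\begin{aligned}\varepsilon\ge t\,\phi_u(Q,s)&\ \Longrightarrow\ \varepsilon^{-u}(1+s^2/\varepsilon^2)\le2t^{-u}Q,\\ \varepsilon\le\phi_u(Q,s)/(2t)&\ \Longrightarrow\ \varepsilon^{-u}(1+s^2/\varepsilon^2)\ge t^uQ.\end{aligned}\tag{3}$$

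### A.1 Proof of Theorem 4.1

For pair labeling, take $s=\sigma$, and let $Q$ be $n(B+w)$ or $nB+w^2$ according to the model. For Algorithm 1, take $s=\sigma+e_n\log n$ and $Q=n^2$. In all cases $Q\ge nB$.

Put $\varepsilon=(2\log^2n)^{1/a}\Psi(B,Q,s)$. This is at most $(\log n)^C$ times the claimed rate, so it suffices to obtain error $O(\varepsilon)$. If $\varepsilon>1$, the zero estimator does so. Otherwise (3) gives $\min(B,Q\varepsilon^b)\ge N(\varepsilon,s)\log^2n$. Since $N(\varepsilon,s)\asymp mh^{-d}$ and $\delta^d\asymp\min(\varepsilon^b,1/n)$,

$$\min(B,\ Q\delta^d)\ge c\,mh^{-d}\log^2n.\tag{4}$$

Each rule requests at most $B/4+Cmh^{-d}\le B$ labels. The deadlines hold by construction.

**All boxes fill.** The number of available measurements in a box can only increase when arrivals are appended to a group. We may therefore replace a group of size $\ell$ by an initial segment of Poisson length with mean $\ell/2$. This coupling fails with probability at most $e^{-c\ell}$, and every group has $\ell\ge cB\ge c\log^2n$. After the replacement, different cells are independent.

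For groups of sizes $\ell_1,\ell_2$, a given cell supplies a pair with probability at least $c\ell_1\ell_2\delta^{2d}$, since $n\delta^d\le1$. Our groups satisfy $\sum\ell_1\ell_2\ge cQ$. In Algorithm 1, a cell supplies twins with probability at least $cn^2\delta^{2d}$.

Thus the available count in each box is a sum of independent indicators. By (4), its mean is at least $cQ\delta^dh^d\ge cm\log^2n$. Chernoff's bound and a union bound show that all boxes fill, except with probability $e^{-c\log^2n}$. Likewise, every reference region receives both treatments in the second half. These failure probabilities are negligible because the loss is bounded and $\varepsilon\ge n^{-C}$.

**Bias and variance of a measurement.** Let $f^1,f^0$ be the regression values of the treated and control members of a pair. If $x$ is the center of their cell, then $f^1-f^0=\tau(x)+O(\delta^\beta)$. Pair labeling measures $f^1-f^0$ with independent noise of variance $2\sigma^2$.

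For Algorithm 1, condition on the cell of every arrival, the unordered first two first-half records in each cell, and all second-half records. This determines the selected cells and the reference units. Swapping the two records in a cell preserves the conditional law. Hence the signs $\zeta=2T-1$ of the labeled twins are independent and uniform, and they are independent of all outcome noise. Moreover,

$$D=(f^1-f^0)+2\zeta\Big(\frac{f^1+f^0}{2}-\bar Y+\sigma\xi\Big).$$

The last terms are centered and uncorrelated, even when reference labels are shared. Their variances are at most $C\sigma^2+C(\log^2n/n)^{2\beta/d}\le Cs^2$.

**The polynomial fit.** Rescale a cube to unit side. A polynomial $P$ of the fitted degree with $\int P^2=1$ has $|\nabla(P^2)|\le C$. For large $q$, the average of $P^2$ over any set with $m$ points per box is therefore at least $1/2$.

Compare the fit with the Taylor polynomial of $\tau$. Least squares is an orthogonal projection of bounded rank, so the mean squared error on the cube is at most

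$$C\big(h^{2\gamma}+\delta^{2\beta}+s^2/m\big)\le C\varepsilon^2.$$

Averaging over cubes proves Theorem 4.1, and with it the upper bounds in Theorems 3.1 and 3.3. ∎

### A.2 Proof of the Lower Bounds in Theorems 3.1 and 3.3

Given small $\varepsilon$ and $H\ge1$, partition $[0,1]^d$ into $J\asymp\varepsilon^{-a}$ cubes of side $h\asymp\varepsilon^{1/\gamma}$. In cube $j$, let $\tau_j$ be a rescaled copy of a fixed smooth bump, supported on the concentric cube of side $h/2$, with height $c_0\varepsilon/H$. For small $c_0$, every function

$$\tau=\sum_j\omega_j\tau_j,\qquad\omega\in\{\pm1\}^J,$$

belongs to the Hölder ball. Let $j(i)$ denote the cube containing $X_i$.

**Lemma A.1.** *Consider a prior with uniform signs $\omega$, under which the model is admissible with probability $1-o(1)$. Suppose*

$$Y_i=\omega_{j(i)}\alpha_i+R_i+G(X_i)+\sigma\xi_i,\tag{5}$$

*where $U=(Z,\alpha,R)$, the signs $\omega$, the centered Gaussian field $G$ and the noise $\xi$ are independent. Let $E$ be an event determined by $U$, of probability $1-o(1)$, on which all $|\alpha_i|\le\varepsilon$. Let $S_*=\{i\in S:\alpha_i\ne0\}$.*

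*A rule has worst-case error at least $c\varepsilon/H$ if either of the following holds.*

*(a) On $E$, for every set $S$, the covariance matrix of $(G(X_i)+\sigma\xi_i)_{i\in S}$ dominates $\operatorname{diag}(v_i(S))\succ0$, and*

$$\mathbb E\Big[\mathbf 1_E\sum_{i\in S_*}\varepsilon^2/v_i(S)\Big]\le J/4.$$

*(b) $\mathbb E[\mathbf 1_E|S_*|]\le c_1N(\varepsilon,\sigma)$, for a sufficiently small constant $c_1$.*

*Proof.* Given $U$ and $\omega$, let $\mathrm{TV}_j$ be the total variation distance between the laws of the rule's transcript before and after flipping $\omega_j$. On cube $j$, the losses for the two signs sum to at least $2\|\tau_j\|^2$. Hence the Bayes risk is at least $\sum_j\|\tau_j\|^2(1-\mathbb E\,\mathrm{TV}_j)$.

Assume (a), and write $\Sigma_S$ for the covariance matrix. Given the earlier outcomes, each requested outcome is normal with a variance that does not depend on $\omega$. Along any sequence of requests, the squared standardized shifts in conditional mean sum to $4\alpha_{S,j}^\top\Sigma_S^{-1}\alpha_{S,j}$. Here $\alpha_{S,j}$ is $\alpha_S$ with its entries outside cube $j$ set to zero. On $E$, the chain rule for relative entropy gives

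$$\mathrm{KL}_j\le2\,\mathbb E\Big[\sum_{i\in S_*:\,j(i)=j}\varepsilon^2/v_i(S)\ \Big|\ U,\omega\Big].$$

Pinsker's and Jensen's inequalities then give $J^{-1}\sum_j\mathbb E\,\mathrm{TV}_j\le1/2+o(1)$.

Assume (b). If $\sigma\ge\varepsilon$, apply (a) with $v_i=\sigma^2$. If $\sigma<\varepsilon$, couple the two runs using the same $G$, noise and internal randomness. They agree until a unit of cube $j$ with $\alpha_i\ne0$ is requested. The average total variation distance is thus at most $\mathbb E[\mathbf 1_E|S_*|]/J+o(1)\le1/2+o(1)$.

In both cases the Bayes risk is at least $c(\varepsilon/H)^2$. We may clip the estimator at $\pm\varepsilon/H$. Inadmissible models then contribute only $o((\varepsilon/H)^2)$. ∎

Let $\varepsilon_*$ denote $\varepsilon_{\rm iid}$ or $\varepsilon_{\rm roll}$, and let $Q$ be $n(B+w)$ or $nB+w^2$, respectively. The proof has four steps.

**Step 1: The label budget.** Take uniform densities, $\mu=0$, $H=1$ and $\varepsilon=c\,\phi_a(B,\sigma)$. Then (5) holds with $G=R=0$ and $\alpha_i=T_i\tau_{j(i)}(X_i)$. By (3) and Lemma A.1(b), the minimax error is at least $c\,\phi_a(B,\sigma)$. This suffices unless $\varepsilon_*>4\phi_a(B,\sigma)$, which we now assume.

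Each term of $\phi_{a+b}(nB,\sigma)$ is a weighted geometric mean of $e_n$ and the corresponding term of $\phi_a(B,\sigma)$. Hence $\varepsilon_*\le2\phi_a(B,\sigma)+2e_n$. It follows that

$$\varepsilon_*\le4e_n,\qquad\phi_{a+b}(Q,\sigma)\ge\varepsilon_*/2.$$

Set $\varepsilon=\varepsilon_*/\Theta$, where $\Theta$ and an integer $k$ are chosen as follows:

- For i.i.d. arrivals, $\Theta=(\log n)^{6/a}$ and $k=1$.
- For a rollout, $\Theta=e^{2\sqrt{\log n}}$ and $k=\lceil\sqrt{\log n}\rceil$.

By (3),

$$Q\varepsilon^b\le C\Theta^{-a}N(\varepsilon,\sigma).\tag{6}$$

For i.i.d. arrivals we also have $\Psi(B,n^2,\sigma+e_n)\ge\varepsilon_*$, so

$$\min(B,n^2\varepsilon^b)\le C\Theta^{-a}N(\varepsilon,\sigma+e_n).\tag{7}$$

**Step 2: A prior that hides the effect at unmatched units.** Take a grid of mesh $\delta\asymp\varepsilon^{1/\beta}$, with $\delta\le h/8$. Let $\psi_v$ be the tensor-product hat functions at its vertices. They sum to one, and at most $2^d$ are positive at any point. Each meets the support of at most one $\tau_j$. Since $\varepsilon_*\ge(2n^2)^{-1/b}$, there are at most $n^3$ vertices.

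Let $\mathsf U$ be the uniform law on $[1,A^{2^{-d}}]$, with orthonormal Legendre polynomials $P_0,P_1,\dots$. Define $P=1-\sum_{l\le k}P_l(0)P_l$. The sum reproduces evaluation at zero for polynomials of degree at most $k$. Therefore

$$\int P\,d\mathsf U=0,\qquad\int\lambda^lP(\lambda)\,d\mathsf U=\int\lambda^l\,d\mathsf U\quad(1\le l\le k).$$

The Legendre recurrence gives $|P|\le C_2^k$ on the support of $\mathsf U$, for a constant $C_2\ge1$. Put $\eta=C_2^{-k}/4$, and let $\varphi(g)=\frac\eta2e^{-\eta|g|}$.

Independently for each vertex, draw $g_v$ with density $\varphi$. Given $g_v$, draw $\lambda_v$ with $\mathsf U$-density

$$1+\Big(\frac{\varphi(g_v+1)}{\varphi(g_v)}-1\Big)P(\lambda).$$

This density lies in $[1/2,3/2]$, and

$$\mathbb E[\lambda_v^l\mid g_v]=\frac{\varphi(g_v+1)}{\varphi(g_v)}\int\lambda^l\,d\mathsf U\qquad(1\le l\le k).\tag{8}$$

Let $\Lambda(x)=\prod_{v:\psi_v(x)>0}\lambda_v\in[1,A]$. We specify the record distribution and reweight the joint law of $(g,\lambda)$ as follows.

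- For i.i.d. arrivals, set $p(x,t)=\Lambda(x)^t/(1+\int\Lambda)$, and reweight in proportion to $(1+\int\Lambda)^n$.
- For a rollout, set $p_0=1$ and $p_1=\Lambda/\int\Lambda$, and reweight in proportion to $(\int\Lambda)^{n/2}$.

All these densities are admissible. The reweighting cancels the normalizing constant in the likelihood.

Let $n_v$ count the treated units with $\psi_v(X_i)>0$. Given all records, the pairs $(g_v,\lambda_v)$ are independent, each with its original law reweighted by $\lambda_v^{n_v}$. Call $v$ *crowded* if $n_v>k$. By (8), at an uncrowded vertex the variable

$$g_v'=g_v+\mathbf 1\{n_v\ge1\}$$

has the symmetric conditional density $\varphi$.

At every vertex, the conditional density of $g_v$ is at most $3\varphi$. With $H=1+4\eta^{-1}\log n$, we therefore have $\max_v|g_v|\le H-1$ with probability at least $1-3/n$.

Draw $\omega$ independently, and set

$$\mu=\tau\sum_vg_v\psi_v+G,$$

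where the independent field $G$ is specified below. When $\max|g_v|\le H$, the first term is bounded by $c_0\varepsilon$ and has Lipschitz constant at most $Cc_0\varepsilon/\delta$. For small $c_0$, it lies in half the unit $\beta$-Hölder ball.

Representation (5) now holds with

$$\alpha_i=\tau_{j(i)}(X_i)\Big(T_i-\sum_{v:\,1\le n_v\le k}\psi_v(X_i)+\sum_{v:\,n_v>k}g_v\psi_v(X_i)\Big),$$

$$R_i=\tau_{j(i)}(X_i)\sum_{v:\,n_v\le k}\omega_{j(i)}g_v'\psi_v(X_i).$$

Each $g_v'$ is symmetric and is multiplied by only one sign. Thus $(Z,\alpha,R)$ is independent of $\omega$. Also $\max_i|\alpha_i|\le\varepsilon$ with probability $1-o(1)$. The partition of unity gives two facts:

**(F1)** If $\alpha_i\ne0$, some treated unit other than $i$ lies within $2\delta$ of $X_i$.

**(F2)** If no vertex is crowded, then $\alpha_i=0$ for every treated unit.

Finally, condition on the model. Whether unit $i$ is labeled is settled before any unit $l>i+w$ arrives. That unit's covariate is independent of the past and has density at most $A$. Hence, for every $r>0$,

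$$\mathbb E\,\#\{(i,l):i\in S,\ l>i+w,\ \|X_i-X_l\|_\infty\le r\}\le CBnr^d.\tag{9}$$

This is the only place where the deadline is used.

**Step 3: The rollout.** Take $G=0$. Since $b\ge2$, we have $n\delta^d\le C\Theta^{-2}$. The expected number of crowded vertices is at most

$$C\delta^{-d}(Cn\delta^d)^{k+1}\le Cn(C\Theta^{-2})^k=o(1).$$

Let $E$ be the event that no vertex is crowded and all $|\alpha_i|\le\varepsilon$. On $E$, (F1) and (F2) show that every member of $S_*$ is a labeled control with a treated neighbor within $2\delta$.

There are at most $w^2$ control–treated pairs with time gap at most $w$. Inequality (9) covers the other pairs. Thus

$$\mathbb E[\mathbf 1_E|S_*|]\le C(nB+w^2)\delta^d=o(N(\varepsilon,\sigma))$$

by (6). Lemma A.1(b) gives error at least $c\varepsilon_*/(\Theta H)$. Since $\Theta H\le e^{C\sqrt{\log n}}$, Theorem 3.3 follows.

**Step 4: I.i.d. arrivals.** A rule can now label a control after seeing its treated twin. We use $G$ to make that label noisy unless another labeled unit is nearby.

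For each dyadic $r\in[n^{-4},n^{-1/d}]$, let $\psi_{r,v}$ be the hat functions of mesh $r$. With independent standard normal coefficients $\zeta_{r,v}$, set

$$G=\frac1{\log^2n}\sum_rr^\beta\sum_v\zeta_{r,v}\psi_{r,v}.$$

With probability $1-o(1)$, all coefficients are $O(\sqrt{\log n})$. The Hölder norm of $G$ is then $O((\log n)^{-1/2})$. So $\mu$ is admissible with probability $1-o(1)$.

Let $E$ require that all $|\alpha_i|\le\varepsilon$ and that all covariates be at least $n^{-3}$ apart. It has probability $1-o(1)$.

For $i\in S$, let $\rho_i$ be the distance to the nearest other labeled unit, or infinity if there is none. Choose a dyadic $r$ between a quarter and a half of $\min(\rho_i,n^{-1/d})$. Some hat of mesh $r$ is at least $2^{-d}$ at $X_i$ and vanishes at all other labeled units. These hats are distinct for distinct $i$. Thus the covariance condition of Lemma A.1(a) holds with

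$$v_i(S)=\frac{c}{\log^4n}\big(\sigma^2+\min(\rho_i^{2\beta},e_n^2)\big).$$

It remains to count. Put $M_0=\min(B,n^2\delta^d)$. By (F1), $\mathbb E|S_*|\le CM_0$. We claim that, for $r\le n^{-1/d}$,

$$\mathbb E\,\#\{i\in S_*:\rho_i\le r\}\le CQ\min(r,\delta)^d+CM_0\,nr^d.\tag{10}$$

There are at most $nw$ pairs with time gap at most $w$. Together with (9), this bounds the expected number of labeled pairs within distance $r$ by $CQr^d$. That accounts for the units with $\rho_i\le\min(r,2\delta)$.

Every remaining unit $i$ has a nearest labeled neighbor $l$ at distance in $(2\delta,r]$. By (F1), it also has a different neighbor within $2\delta$. We bound the expected number of such units in two ways.

- Ignoring labels and counting triples gives $Cn^3r^d\delta^d$.
- Those with $|i-l|>w$ contribute at most $CBnr^d$, by (9). Counting triples with $|i-l|\le w$ gives $Cn^2wr^d\delta^d\le CQ\delta^d$.

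Taking the smaller bound proves (10).

Because $d\ge2\beta$, the function $r^d/(\sigma^2+r^{2\beta})$ is nondecreasing. Sum (10) over the $O(\log n)$ dyadic ranges of $\rho_i$ in $[n^{-3},n^{-1/d}]$, and use $\mathbb E|S_*|\le CM_0$ for larger $\rho_i$. This gives

$$\mathbb E\Big[\mathbf 1_E\sum_{i\in S_*}\frac{\varepsilon^2}{v_i(S)}\Big]\le C\varepsilon^2\log^5n\left(\frac{Q\delta^d}{\sigma^2+\delta^{2\beta}}+\frac{M_0}{\sigma^2+e_n^2}\right).$$

Since $\delta^\beta\asymp\varepsilon\le e_n$, the right side is at most

$$CJ\log^5n\left(\frac{Q\varepsilon^b}{N(\varepsilon,\sigma)}+\frac{\min(B,n^2\varepsilon^b)}{N(\varepsilon,\sigma+e_n)}\right)\le\frac{CJ}{\log n},$$

by (6) and (7). Lemma A.1(a) gives error at least $c\varepsilon_*/(\Theta H)$. Here $H=O(\log n)$, which completes the proof of Theorem 3.1. ∎

### A.3 Proof of Corollary 3.2

For (i), $\Psi(B,n^2,\sigma+e_n)\le2\Psi(B,n^2,\sigma)$ when $\sigma\ge e_n$.

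For (ii), put $\varepsilon_0=\phi_{a+b}(n^2,\sigma)$ and $\varepsilon_1=(e_n^2/n^2)^{1/(a+b+2)}$. The latter is a weighted geometric mean, with positive weights, of $n^{-2/(a+b)}$ and $e_n$. Since $a<b$ and $\sigma\le n^{-t}e_n$, both $\varepsilon_1/\varepsilon_0$ and $e_n/\varepsilon_1$ grow polynomially in $n$.

The budget $B=\lceil n^2\varepsilon_0^b\rceil$ is therefore polynomially smaller than $n$. By (3), $N(\varepsilon_0,\sigma)\le2B$, so the pool rate is $O(\varepsilon_0)$. At $w=0$, the first entry of (2) is at least $(n/B)^{1/(a+b+2)}\varepsilon_0$, and the second is at least $\varepsilon_1$. Theorem 3.1 gives the claim. ∎

### A.4 Proof of Theorem 4.2

For any weighting scheme and an i.i.d. pool, write

$$\Delta^2=\mathbb E\Big\|\sum_iW_if(Z_i)-\tau\Big\|^2,\qquad V=\mathbb E\sum_i\frac{\|W_i\|^2}{p_i}.$$

We may assume both are finite. Let $D_k$ be $n$ times the increment of Algorithm 2 at time $k$, so that $\hat\tau=n^{-1}\sum_kD_k$. Each virtual pool is i.i.d., and the insertion position is uniform and independent of it. Hence

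$$\mathbb E\|D_k\|^2\le n(F^2+\sigma^2)V.$$

Let $U_k$ be the average of $\sum_iW_i(z)f(z_i)$ over all ordered pools $z$ drawn without replacement from the first $k$ records. Jensen's inequality gives $\mathbb E\|U_k-\tau\|^2\le\Delta^2$.

Put $\bar D_k=\mathbb E[D_k\mid Z_{1:2n}]$. This function is symmetric in $Z_1,\dots,Z_{k-1}$. Its average over all permutations of $Z_1,\dots,Z_k$ is $U_k$. In particular, $\mathbb E\|D_k-U_k\|^2\le\mathbb E\|D_k\|^2$.

Given the records, the $D_k$ are independent. So for $k<l$,

$$\mathbb E\langle D_k-U_k,\ D_l-U_l\rangle=\mathbb E\langle\bar D_k-U_k,\ \bar D_l-U_l\rangle=0.$$

The last equality holds because the second factor is symmetric in the first $k$ records, while the first factor averages to zero over their permutations.

Minkowski's inequality and then Cauchy–Schwarz give

$$\mathbb E\|\hat\tau-\tau\|^2\le\Big(\Delta+\sqrt{(F^2+\sigma^2)V}\Big)^2\le\Big(2+\frac{F^2}{\sigma^2}\Big)(\Delta^2+\sigma^2V).\tag{11}$$

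The mean squared error of the pool method is

$$\mathbb E\Big\|\sum_{i\in S}u_if(Z_i)-\tau\Big\|^2+\sigma^2\,\mathbb E\sum_{i\in S}\|u_i\|^2.$$

The first term is at least $\Delta^2$ by Jensen's inequality. The second is at least $\sigma^2V$, because $\|W_i\|^2\le p_i\,\mathbb E[\|u_i\|^2\mathbf 1_{i\in S}\mid z]$. This proves the error bound.

For the label count, let $\bar p_k$ be the probability of labeling unit $k$ given the records. It is symmetric in the first $k-1$ records, and its average over permutations of the first $k$ is at most $B/n$. Thus $\mathbb E|S|\le B$. Symmetrizing successively, starting from $k=n+1$, gives

$$\mathbb E\,2^{|S|}=\mathbb E\prod_k(1+\bar p_k)\le(1+B/n)^n\le e^B.$$

Markov's inequality gives the tail bound. ∎

### A.5 Proof of Theorem 4.4

Fix a pool $z$. In the coordinates of Assumption 4.3, write $f(z_i)=o_i^\top g$ and $\tau=\mathsf Tg$, identifying $L^2(\nu)$ with Euclidean space. Put $K_W=\mathsf T-\sum_iW_io_i^\top$, and define

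$$\Phi(W,p;\Sigma)=\operatorname{tr}(K_W\Sigma K_W^\top)+\sigma^2\sum_i\|W_i\|^2/p_i.$$

Let $\Sigma$ range over the compact convex set $\{\Sigma\succeq0:\operatorname{tr}(M_l\Sigma M_l^\top)\le1,\ l\le L\}$. Choose the weighting scheme that minimizes $\max_\Sigma\Phi$, and call the value $\Phi_*(z)$. The minimum exists because the objective is lower semicontinuous and coercive in $W$.

Taking $\Sigma=gg^\top$ shows that every $f\in\mathcal F$ has $\Delta^2+\sigma^2V\le\kappa^2\,\mathbb E\Phi_*$. By (11), it suffices to prove

$$\Phi_*(z)\le C\log(2L)\,\mathcal R_{\rm pool}(z,B)^2.\tag{12}$$

The function $\Phi$ is convex and lower semicontinuous in $(W,p)$, and affine in $\Sigma$ on a compact set. By Sion's minimax theorem, some feasible $\Sigma$ satisfies $\min_{W,p}\Phi=\Phi_*$. Put $\tilde{\mathsf T}=\mathsf T\Sigma^{1/2}$ and $I_p=\sigma^{-2}\sum_ip_i\Sigma^{1/2}o_io_i^\top\Sigma^{1/2}$. Minimizing the quadratic in $W$ gives

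$$\operatorname{tr}\big(\tilde{\mathsf T}(I+I_p)^{-1}\tilde{\mathsf T}^\top\big)\ge\Phi_*\quad\text{for every feasible }p.\tag{13}$$

Work on the range of $\Sigma$, and let $r(\zeta)=\max_l\|M_l\Sigma^{1/2}\zeta\|_2$. Each term is 1-Lipschitz and has mean at most one under the standard normal law. With $t=2+2\sqrt{2\log(2L)}\ge4$, Gaussian concentration gives $\mathbb P(r\le t/2)\ge1/2$.

Set $\chi=\min\{1,(2-2r/t)_+\}$. Give $\zeta$ the standard normal law reweighted by $\chi^2$, and put $g=\Sigma^{1/2}\zeta/t$. This prior has compact support and satisfies all the constraints. Since $|\nabla\chi|\le1/2$, its Fisher information matrix $J_0$ obeys

$$u^\top J_0u=\frac{\mathbb E(2\partial_u\chi-\chi\,u^\top\zeta)^2}{\mathbb E\chi^2}\le8$$

for unit vectors $u$, with expectations under the standard normal law.

Now take any adaptive pool rule, and let $p_i$ be its prior-averaged probability of labeling unit $i$. Then $\sum_ip_i\le B$. The score of its transcript is a sum of martingale differences, so its average Fisher information about $\zeta$ is $I_p/t^2$.

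We use the van Trees inequality (Gill & Levit, 1995). For a regular model with average information $\bar I$ and a Lipschitz, compactly supported prior density with information $J_0$, it bounds the Bayes mean squared error for $M\zeta$ below by $\operatorname{tr}(M(J_0+\bar I)^{-1}M^\top)$. With $M=\tilde{\mathsf T}/t$ and (13),

$$\mathcal R_{\rm pool}(z,B)^2\ge\frac{\Phi_*(z)}{8t^2}.$$

This proves (12). ∎

## B. Related Work

**Treatment effect estimation.** The closest rate result is that of Gao & Han (2020), who observe all outcomes and assume only a bounded density ratio. Selecting the closest pairs comes from their work. Kennedy et al. (2024), Liu & Neykov (2026) and Hou & Li (2026) study minimax rates with smooth nuisance functions, again with all outcomes observed. Dobriban et al. (2026) and Aronow & Lopatto (2026) study close pairs and rough design densities for variance estimation.

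Coupling perturbations of the design and the outcome regression goes back to Robins et al. (2009). Priors built by matching moments appear in Lepski et al. (1999). Our lower bound combines these ideas with a multiscale baseline and the deadline count (10).

**Active learning.** Step 1 of Appendix A.2 is the familiar lower bound for active regression (Castro et al., 2005). Sabato & Hess (2016) reproduce the distribution of a pool algorithm's output. Theorem 4.2 preserves only its risk, up to the stated factor, for linear estimators. Cohen et al. (2016) select rows irrevocably for spectral approximation.

Algorithm 2 uses the weighting of Horvitz & Thompson (1952). Its analysis uses the backward exchangeability argument familiar from online conformal prediction (Vovk et al., 2005). Inequality (12) adapts the near-optimality theory of linear estimators (Donoho, 1994; Juditsky & Nemirovski, 2018) and serves here as a tool.

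**Treatment effect estimation with active learning.** QHTE (Qin et al., 2021), Causal-BALD (Jesson et al., 2021), MACAL (Wen et al., 2025a) and FCCM (Wen et al., 2025b) select from pools. The distinction between factual and counterfactual covering is due to the last of these. Zrnic & Candès (2024) allow sequential labeling for finite-dimensional targets. Kapelner & Krieger (2014) match arriving patients to earlier ones, and Gao et al. (2026) study budgeted experiments, but in both the investigator assigns treatment. In our setting treatments are only observed, and an outcome that is not requested in time is lost.
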